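# Stable Causal Modeling of Low Rank Time Series: The Asymptotic Trade-off Between Sampling Rate and Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary vector process with a rational spectral density of rank $m$ is determined by $m$ of its components, but the relation may be unstable for every choice of them. We determine how much more must be observed to obtain stability. The observed components may change with time, and the others are to be reconstructed exactly, with a fixed finite delay $d\ge0$, by a linear map of $\ell^2$ gain at most $\gamma$. For every purely nondeterministic process of rank $m$, rational or not, we prove that the least average number of observed components per time step is $m+(h_d+o(1))/\log\gamma$ as $\gamma\to\infty$. The finite constant $h_d$ is a switched version of Geweke's measure of Granger causality. For rational spectra we give a state-space formula for $h_0$ and show that periodic selections attain the law. For a nonrational example, no periodic selection can omit a single sample. For bounded spectra, $h_d$ also determines the small-noise error exponent in a dynamic factor model sampled near the rate $m$.

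**Index Terms:** rank-deficient processes, stability, Granger causality, sensor scheduling, dynamic factor models.

## I. Introduction

This paper deals with the causal reconstruction of a low rank vector process from some of its own samples. Such processes occur as latent processes in dynamic factor models [5], [6] and in networks with fewer noise sources than nodes [7]. In both settings one would like to observe a few components and compute the rest on line.

Let $\zeta$ be a $p$-dimensional stationary process with a rational spectral density $\Phi$ of rank $m<p$. If $u$ is a full-rank subvector of dimension $m$ and $y$ collects the other components, there is a deterministic relation
$$y=F(z)u \tag{1}$$
[1], [2]. Deistler asked whether $u$ can always be chosen so that $F$ is causal and stable. Cao, Lindquist and Picci [1] gave a counterexample. It was shown later that $F$ is stable exactly when the corresponding block of the minimum-phase spectral factor is itself minimum phase [3], [4]. In factor analysis the difficulty is avoided by adding whole components, since tall rational transfer functions generically have no zeros [5], [6].

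These results do not say what stability costs. To measure the cost, we let the observed components vary with time and count the average number observed per step. Let $R_d(\gamma)$ be the infimum of the rates at which all other samples can be reconstructed with delay $d$ and gain at most $\gamma$. The main result, Theorem 1, is that for every purely nondeterministic process and every fixed finite $d$,
$$R_d(\gamma)=m+\frac{h_d+o(1)}{\log\gamma},\qquad\gamma\to\infty,$$
where $h_d$ is the information rate defined in (5). Thus an arbitrarily small excess rate $\varepsilon$ always gives a stable causal model. When $h_d>0$, some excess is necessary, and the best gain is $\exp\{(h_d+o(1))/\varepsilon\}$ as $\varepsilon\to0$. In the counterexample of [1], $h_0=\log(27/26)$.

Sampling near the critical rate is well understood without a causality constraint, and the bounds are then polynomial in $1/\varepsilon$ [8], [9]; see Remark 1. For finite-dimensional systems it is known, under mild conditions, that periodic sensor schedules approximate the optimal Kalman filtering cost [10], and optimal sampling instants have been found for $H^2$ and $H^\infty$ state feedback [11]. Unstable eigenvalues also govern the data-rate theorem [12], where bits are counted. To our knowledge, neither the law above nor the existence of stable causal models at every rate above $m$ for general spectra has been published.

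Our construction draws on several known ideas. Counting the selected rows by a determinant comes from online row sampling [13]. Sampling when a variance crosses a threshold is used in [14]. The indefinite quadratic form is that of $H^\infty$ filtering [15], and the step from this form to a triangular matrix is a finite-dimensional case of Arveson's interpolation theorem [16].

The paper is organized as follows. Section II introduces the models and states the main theorem. Section III constructs the selection, and Section IV proves the matching lower bound. Section V relates $h_d$ to Granger causality and to unstable poles. Section VI treats dynamic factor models, Section VII gives examples, and Section VIII concludes.

## II. Models with a time-varying selection

From now on $\zeta$ is a real, zero-mean, wide-sense stationary, purely nondeterministic process of dimension $p$. Its spectral density $\Phi$ has rank $m$, $1\le m<p$, and need not be rational. We use the Wold representation [17]
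$$\zeta(t)=\sum_{j\ge0}W_jw(t-j),\qquad W(z)=\sum_{j\ge0}W_jz^{-j}.$$
Here $w$ is an $m$-dimensional normalized white noise with the same past spaces as $\zeta$, that is, $\mathbf H_t^-(w)=\mathbf H_t^-(\zeta)$. Moreover $\Phi=WW^*$, and $D:=W_0$ has rank $m$. Hardy spaces refer to $|z|>1$. We put $\kappa:=\max_i\mathbb E\,\zeta_i(t)^2$.

A *position* is a pair $\alpha=(t,i)\in\mathbb Z\times\{1,\dots,p\}$, and we write $t_\alpha=t$ and $\zeta_\alpha=\zeta_i(t)$. A *selection* is a nonrandom set $\Lambda$ of positions. Its *rate* is
$$\rho(\Lambda)=\limsup_{n\to\infty}\frac{\#\{\alpha\in\Lambda:|t_\alpha|\le n\}}{2n+1}.$$
Let $\mathbf W=[W_{t-s}]$, with $W_j=0$ for $j<0$, be the doubly infinite matrix mapping $w$ to $\zeta$. Its rows are indexed by positions and its columns belong to $\ell^2$. A set used as a subscript picks out rows.

**Definition 1.** A *model with delay* $d\in\{0,1,\dots\}$ is a selection $\Lambda$ together with a bounded operator $F:\ell^2(\Lambda)\to\ell^2(\Lambda^c)$ such that
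$$\mathbf W_{\Lambda^c}=F\,\mathbf W_\Lambda,\qquad F_{\alpha\beta}=0\ \text{ if }t_\beta>t_\alpha+d. \tag{2}$$
Its *gain* is $\|F\|$. We denote by $R_d(\gamma)$ the infimum of $\rho(\Lambda)$ over all models with delay $d$ and gain at most $\gamma$.

Condition (2) expresses $\zeta_\alpha=\sum_{\beta\in\Lambda}F_{\alpha\beta}\zeta_\beta$ for $\alpha\notin\Lambda$. The sum converges in mean square if $\Phi$ is bounded, and in general it is understood through the spectral representation. A relation (1) with $F\in H^\infty$ is a model with delay $0$, rate $m$ and gain $\|F\|_\infty$.

A square summable row annihilates $\mathbf W$ if and only if its Fourier transform annihilates $W$ almost everywhere. Hence the set of models depends only on the range of $\Phi(e^{i\theta})$.

To define $h_d$, let $\Omega_N$ be the set of positions with $1\le t_\alpha\le N$. Let $T=T^{(N)}$ be the $pN\times mN$ section of $\mathbf W$ on the times $1,\dots,N$. For $\Lambda\subset\Omega_N$, the covariance matrix of $\zeta_\Lambda$ is
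$$\Sigma_\Lambda=T_\Lambda T_\Lambda'+\Pi_\Lambda, \tag{3}$$
where $\Pi_\Lambda\succeq0$ is the contribution of $\mathbf H_0^-(\zeta)$. Since the $W_j$ are square summable,
$$\operatorname{tr}\Pi_\Lambda\le\pi_N:=\sum_{t=1}^N\sum_{j\ge t}\operatorname{tr}W_jW_j'=o(N). \tag{4}$$

**Definition 2.** A set $S\subset\Omega_N$ is a *$d$-basis of length $N$* if $T_S$ is square and nonsingular and every row $\alpha$ of $T$ is a linear combination of rows $\beta\in S$ with $t_\beta\le t_\alpha+d$.

Thus a $d$-basis has exactly $mN$ samples. Given the initial past, they determine all samples in the window with delay $d$, with no restriction on the gain. The $0$-bases are obtained by choosing at each time $m$ components whose rows in $D$ are independent, and they are $d$-bases for every $d$. Define
$$\mathcal I(S)=\frac12\log\frac{\det\Sigma_S}{\det(T_ST_S')},\qquad h_d=\inf_{N,S}\frac{\mathcal I(S)}{N}, \tag{5}$$
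where $S$ runs over the $d$-bases of length $N\ge1$. For a Gaussian process, $\mathcal I(S)$ is the mutual information between $\zeta_S$ and the initial past. Clearly $0\le h_d\le h_0<\infty$.

**Theorem 1.** *Let $\zeta$ be purely nondeterministic of rank $m$, $1\le m<p$. For every finite delay $d\ge0$,*
$$\lim_{\gamma\to\infty}\,(R_d(\gamma)-m)\log\gamma=h_d. \tag{6}$$
*In particular, $h_d$ depends only on the range of $\Phi$.*

The proof occupies the next two sections.

## III. How to determine the selection

Let $S$ be a $d$-basis of length $L$. Let $\bar S$ consist of $r$ consecutive translates of $S$, and put $N=rL$. The matrix $T_{\bar S}$ is block lower triangular, and each diagonal block is $T^{(L)}_S$. The rows chosen in the earlier periods span all coordinates belonging to those periods. Hence $\bar S$ is a $d$-basis of length $N$.

Let $g_\alpha$ be row $\alpha$ of $TT_{\bar S}^{-1}$. Its entries are indexed by $\beta\in\bar S$ and vanish for $t_\beta>t_\alpha+d$. These rows describe an exact relation which may be unstable. We stabilize it by adding samples.

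**Procedure 1.** Fix $\gamma>0$ and $0<\tau<1$.

1. Put $M=I_{mN}$ and $E=\emptyset$.
2. Visit the positions $\alpha\in\Omega_N\setminus\bar S$ in order of time, and compute $\ell=g_\alpha M^{-1}g_\alpha'$.
   - If $\ell\le\tau\gamma^2$, omit $\alpha$ and replace $M$ by $M-\gamma^{-2}g_\alpha'g_\alpha$.
   - Otherwise add $\alpha$ to $E$ and replace $M$ by $M+g_\alpha'g_\alpha$.
3. Select $\Lambda=\bar S\cup E$.

The two rank-one updates multiply $\det M$ by $1-\gamma^{-2}\ell\ge1-\tau$ and by $1+\ell>1+\tau\gamma^2$, respectively. In particular, $M$ stays positive definite.

For $\delta>0$, let $\mathcal I_\delta(S)$ be defined as in (5) with $\Sigma_S+\delta I$ in place of $\Sigma_S$. When $\tau\gamma^2>\kappa/\delta$, put
$$\bar\varepsilon=\frac{2\,\mathcal I_\delta(S)/L-(p-m)\log(1-\tau)}{\log(1+\tau\gamma^2)-\log(1+\kappa/\delta)}. \tag{7}$$

**Lemma 1.** *The selection of Procedure 1 admits a matrix $F$ with*
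$$T_{\Omega_N\setminus\Lambda}=FT_\Lambda,\qquad\|F\|\le\gamma,\qquad F_{\alpha\beta}=0\ \text{ if }t_\beta>t_\alpha+d. \tag{8}$$
*If $\tau\gamma^2>\kappa/\delta$, then $|E|\le\bar\varepsilon N$.*

*Proof.* We build $F$ one row at a time. Let $\alpha$ be an omitted position. Let $Y$ consist of the rows $g_\beta$ omitted before $\alpha$, and let $U$ consist of the rows $g_\beta$ with $\beta\in\Lambda$ and $t_\beta\le t_\alpha+d$. Assume inductively that $Y=\tilde FU$ with $\|\tilde F\|\le\gamma$. Here $\tilde F$ contains the rows already built, padded with zero columns.

Let $P$ be the coordinate projection onto those $\beta\in\bar S$ with $t_\beta\le t_\alpha+d$. Every row $g$ visited so far satisfies $g=gP$, and $g_\beta$ is a unit row for $\beta\in\bar S$. Just after the visit to $\alpha$ we therefore have
$$0\preceq PMP\preceq U'U-\gamma^{-2}(Y'Y+g_\alpha'g_\alpha).$$
With $Z=(\gamma^2I-\tilde F'\tilde F)^{1/2}$ this reads $g_\alpha'g_\alpha\preceq U'Z^2U$. Hence $g_\alpha=vZU$ for some row $v$ with $|v|\le1$. Append the row $vZ$ to $\tilde F$. The norm bound is preserved, because $\tilde F'\tilde F+Zv'vZ\preceq\gamma^2I$. After the last row, right multiplication by $T_{\bar S}$ gives (8).

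To count $E$, note that the final $M$ satisfies
$$\det M\ge(1-\tau)^{(p-m)N}(1+\tau\gamma^2)^{|E|}. \tag{9}$$
On the other hand, $M\preceq(T_\Lambda T_{\bar S}^{-1})'(T_\Lambda T_{\bar S}^{-1})$. The matrix $T_\Lambda$ has $|E|$ more rows than columns. By (3), stationarity and Fischer's determinant inequality,
$$\delta^{|E|}\det(T_\Lambda'T_\Lambda)\le\det(T_\Lambda T_\Lambda'+\delta I)\le\det(\Sigma_\Lambda+\delta I)\le\det(\Sigma_S+\delta I)^r(\kappa+\delta)^{|E|}.$$
Since $|\det T_{\bar S}|=|\det T_S^{(L)}|^r$, it follows that
$$\det M\le e^{2r\mathcal I_\delta(S)}(1+\kappa/\delta)^{|E|}.$$
Comparison with (9) gives $|E|\le\bar\varepsilon N$. ∎

**Theorem 2.** *For every $d$-basis $S$, every $\delta>0$ and $0<\tau<1$, and every $\gamma>0$ with $\tau\gamma^2>\kappa/\delta$,*
$$R_d(\gamma)\le m+\bar\varepsilon.$$

*Proof.* The bounds in Lemma 1 do not depend on $r$. By Lemma 3 in Appendix A, they pass from windows to the whole time axis. ∎

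The simplest choice of $S$ already gives a bound which involves neither a McMillan degree nor any smoothness of $\Phi$.

**Corollary 1.** *If $D_u$ is a nonsingular $m\times m$ submatrix of $D$ and $\gamma>2$, then*
$$R_0(\gamma)\le m+\frac{\log\bigl(2^p\kappa^m/\det(D_uD_u')\bigr)}{\log(\gamma^2/4)}.$$

*Proof.* Take $L=1$, $\tau=1/2$ and $\delta=\kappa$. Hadamard's inequality gives $\det(\Sigma_S+\kappa I)\le(2\kappa)^m$. ∎

**Remark 1.** Without a restriction on the delay, gain $2p/\varepsilon$ suffices at rate $m+\varepsilon$, for $0<\varepsilon<p-m$. Indeed, by [9], a $k\times l$ matrix with orthonormal rows has, for each $0<x<1$, a submatrix of $\lfloor x^2k\rfloor$ columns whose least singular value is at least $(1-x)\sqrt{k/l}$. Apply this to an orthonormal basis of the left kernel of $T$, so that $k=(p-m)N$ and $l=pN$. Solving for the samples in these columns gives a matrix $F$ of norm at most $(1-x)^{-1}\sqrt{p/(p-m)}$. Now put $\varepsilon=(1-x^2)(p-m)$ and use Lemma 3. The exponential growth proved next is therefore due to causality.

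## IV. A lower bound on the gain

We shall bound the error of reconstruction from noisy samples, which will also be needed in Section VI. Let
$$\xi(t)=\sum_{s=1}^tW_{t-s}w(s)$$
be the process started from rest, with $\xi(t)=0$ for $t\le0$. Let $\omega$ be a $p$-dimensional normalized white noise uncorrelated with $w$.

**Lemma 2.** *There is a constant $c\ge1$, and for each $\delta>0$ a constant $c_\delta$, depending otherwise only on $W$ and $d$, with the following property. Let $\sigma>0$ and $\Lambda\subset\Omega_N$. For $1\le t\le N$, let $\hat\xi(t)$ be a linear function of the variables $\xi_\beta+\sigma\omega_\beta$ with $\beta\in\Lambda$ and $t_\beta\le t+d$. Suppose that*
$$|\Lambda|\le RN,\qquad\sum_{t=1}^N\mathbb E|\xi(t)-\hat\xi(t)|^2\le\mathcal EN.$$
*Then $\varepsilon:=R-m+c\,\mathcal E\ge0$ and*
$$2h_d\le\varepsilon\log\Bigl(c+\frac{c\,\mathcal E}{\varepsilon\sigma^2}\Bigr)+\delta+c_\delta(\sigma+\sqrt{\mathcal E})+\frac{\pi_N}{N\sigma^2}. \tag{10}$$

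*Proof.* See Appendix C. ∎

Here and in (11), the term containing $\varepsilon$ is given its limiting value zero when $\varepsilon=0$.

**Theorem 3.** *There is a constant $c_1$, depending only on $W$ and $d$, such that every model with delay $d$, rate $m+\varepsilon$ and gain at most $\gamma$, where $\gamma\ge1$, satisfies $\varepsilon\ge0$ and*
$$2h_d\le\varepsilon\log(c_1\gamma^2/\varepsilon). \tag{11}$$

*Proof.* Translate the window $[-n,n]$ to $[1,N]$, where $N=2n+1$. The columns of $\mathbf W$ belonging to this window vanish at times $t\le0$. For $\alpha\notin\Lambda$ with $1\le t_\alpha\le N-d$, (2) therefore gives
$$\xi_\alpha=\sum_{\beta\in\Lambda\cap\Omega_N}F_{\alpha\beta}\xi_\beta.$$
Insert the noisy samples on the right, and estimate each selected $\xi_\beta$ by its own noisy value. Every row of $F$ has norm at most $\gamma$, so each error variance is at most $\sigma^2\gamma^2$. At the last $d$ times put $\hat\xi(t)=0$.

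Lemma 2 applies with $R=\rho(\Lambda)+o(1)$ and $\mathcal E=p\sigma^2\gamma^2+O(1/N)$. Let first $N\to\infty$, using (4), then $\sigma\to0$, and finally $\delta\to0$. This gives $\varepsilon\ge0$ and
$$2h_d\le\varepsilon\log(c+cp\gamma^2/\varepsilon).$$
Since $\varepsilon\le p\gamma^2$, we may take $c_1=2cp$. ∎

*Proof of Theorem 1.* Put $\varepsilon(\gamma)=R_d(\gamma)-m$, which is nonnegative by Theorem 3. By Theorem 2,
$$\limsup_{\gamma\to\infty}\varepsilon(\gamma)\log\gamma\le\frac{\mathcal I_\delta(S)}L-\frac{p-m}2\log(1-\tau).$$
Let $\delta,\tau\to0$ and take the infimum over $S$. Then the upper limit is at most $h_d$, and in particular $\varepsilon(\gamma)\to0$. By continuity, (11) also holds at the infimum $\varepsilon(\gamma)$. Since $\varepsilon\log(c_1/\varepsilon)\to0$ as $\varepsilon\to0$, the lower limit is at least $h_d$. The last assertion follows because $R_d$ depends only on the range of $\Phi$. ∎

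## V. Granger causality and unstable poles

### A. Granger causality

Fix a partition $\zeta=(u',y')'$ with $D_u$ nonsingular, and let $S$ select $u(1),\dots,u(N)$. The determinant of $\Sigma_S$ is the product of the determinants of the successive prediction error covariances of $u$. These covariances converge to the error covariance $V_u$ of the one-step predictor of $u$ from its own infinite past. Hence
$$\lim_{N\to\infty}\frac{\mathcal I(S)}N=\frac12\log\frac{\det V_u}{\det(D_uD_u')}.$$
Now $D_uD_u'$ is the error covariance when the past of $y$ is used as well. The limit is therefore one half of Geweke's measure of Granger causality from $y$ to $u$ [18].

In [1] it is observed that an unstable $F$ requires feedback from $y$ to $u$. Theorem 1 makes this quantitative: the amount of feedback, minimized over switching choices of $u$, is the constant in (6). Example 2 shows that switching can lower it.

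### B. Rational spectral densities

Let $\Phi$ be rational, and let $W(z)=C(zI-A)^{-1}B+D$ be a minimal realization of the Wold factor. Let $\mathcal J$ be the family of $m$-element sets $J\subset\{1,\dots,p\}$ for which $D_J$ is nonsingular. Put
$$K_J=D_J^{-1}C_J,\qquad\Gamma_J=A-BK_J.$$
Then $\Gamma_J$ is the state matrix of a realization of (1) with $u=\zeta_J$; compare [1, Section IV]. For a square matrix $\Psi$ with eigenvalues $\lambda_i$, let
$$\mu(\Psi)=\sum_i\log\max(1,|\lambda_i|).$$

**Theorem 4.** *If $\Phi$ is rational, then*
$$h_0=\inf_{N\ge1}\ \min_{J_1,\dots,J_N\in\mathcal J}\ \frac1N\,\mu(\Gamma_{J_N}\cdots\Gamma_{J_1}). \tag{12}$$
*In particular, $\min_J\log|\det\Gamma_J|\le h_0\le\min_J\mu(\Gamma_J)$.*

*Proof.* Choose coordinates in which the state $x(t)$ has covariance $I$, so that $AA'+BB'=I$. Let $S$ be the $0$-basis $(J_1,\dots,J_N)$. Put $\Psi_0=I$ and $\Psi_t=\Gamma_{J_t}\cdots\Gamma_{J_1}$.

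Write $\zeta_S=T_S\mathbf w+Ox(1)$, where $\mathbf w$ stacks $w(1),\dots,w(N)$. The input which makes $\zeta_S=0$ is $w(t)=-K_{J_t}\Psi_{t-1}x(1)$. Hence $T_S^{-1}O$ has the block rows $K_{J_t}\Psi_{t-1}$, and
$$\mathcal I(S)=\tfrac12\log\det Q,\qquad Q=I+\sum_{t=1}^N\Psi_{t-1}'K_{J_t}'K_{J_t}\Psi_{t-1}.$$

Since $[A\ \ B]$ is a contraction,
$$|\Psi_tx|^2\le|\Psi_{t-1}x|^2+|K_{J_t}\Psi_{t-1}x|^2$$
for every $x$. Thus $Q\succeq\Psi_N'\Psi_N$, and also $Q\succeq I$. If $s_i$ are the singular values of $\Psi_N$, then $\det Q\ge\prod_i\max(1,s_i^2)$. By Weyl's inequalities between products of singular values and of eigenvalues, $\mathcal I(S)\ge\mu(\Psi_N)$. This proves that $h_0$ is at least the right side of (12).

Next repeat $S$ $r$ times, obtaining $\bar S$. The matrix $Q$ becomes
$$Q_r=I+\sum_{j=0}^{r-1}(\Psi_N^j)'(Q-I)\Psi_N^j.$$
If $b_i$ is a generalized eigenvector of $\Psi_N$ for $\lambda_i$, then $b_i^*Q_rb_i$ is bounded by a polynomial in $r$ times $\max(1,|\lambda_i|)^{2r}$. Hadamard's inequality in a basis of such vectors gives $\mathcal I(\bar S)\le r\mu(\Psi_N)+O(\log r)$. Hence $h_0\le\mu(\Psi_N)/N$, which proves (12). The final bounds follow from $\mu(\Psi)\ge\log|\det\Psi|$ and from the choice $N=1$. ∎

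**Theorem 5.** *If $\Phi$ is rational, (6) remains true when only periodic models are allowed in which every omitted sample is a linear combination of selected samples from the same period.*

*Proof.* See Appendix D. ∎

Example 3 shows that Theorem 5 can fail for nonrational $\Phi$.

## VI. Application to dynamic factor models

Let $\zeta$ be the latent process in the factor model
$$\eta(t)=\zeta(t)+\sigma\omega(t).$$
The idiosyncratic noise $\omega$ is stationary and uncorrelated with $\zeta$, and it has a bounded spectral density with a bounded inverse. For a selection $\Lambda$, let $\hat\zeta(t)$ be the best linear estimate of $\zeta(t)$ from the $\eta_\beta$ with $\beta\in\Lambda$ and $t_\beta\le t+d$. The optimal scheduling error at rate $R$ is
$$\mathcal E_d(\sigma,R)=\inf_{\rho(\Lambda)\le R}\ \limsup_{n\to\infty}\frac1{2n+1}\sum_{|t|\le n}\mathbb E|\zeta(t)-\hat\zeta(t)|^2.$$

**Theorem 6.** *Suppose, in addition, that $\Phi$ is bounded. For every $a>0$,*
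$$\lim_{\sigma\to0}\frac{\log\mathcal E_d\bigl(\sigma,\ m+a/\log(1/\sigma)\bigr)}{\log\sigma^2}=\max\Bigl(0,\,1-\frac{h_d}a\Bigr).$$

*Proof.* Replacing $\omega$ by normalized white noise changes the error variance of every finite linear estimate by at most a constant factor. We may therefore assume that $\omega$ is white and normalized.

The error is at most $p\kappa$. It is at least the error of the two-sided Wiener filter based on all samples, namely
$$\frac{\sigma^2}{2\pi}\int_{-\pi}^\pi\operatorname{tr}\bigl[\Phi(\Phi+\sigma^2I)^{-1}\bigr]d\theta=(m+o(1))\sigma^2.$$
Hence all limit points of the quotient lie in $[0,1]$.

Let $h_d/a<x<1$ and $\gamma=\sigma^{-x}$. For small $\sigma$, Theorem 1 supplies a model of gain at most $\gamma$ and rate less than $m+a/\log(1/\sigma)$. Since $\Phi$ is bounded, its rows applied to $\eta$ converge in mean square. The resulting error is at most $p\sigma^{2-2x}$. Thus the lower limit is at least $\max(0,1-h_d/a)$.

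Conversely, let $0<x<1$. Suppose that, along a sequence $\sigma\to0$, some selections of the permitted rate have error at most $\sigma^{2x}$. Translate $[-n,n]$ to $[1,N]$ and project onto the span of $w(s)$ and $\omega(s)$, $s\ge1$. This projection sends $\zeta$ to $\xi$. It sends $\eta_\beta$ to zero if $t_\beta\le0$ and to $\xi_\beta+\sigma\omega_\beta$ otherwise, and it does not increase errors. After putting $\hat\xi(t)=0$ at the last $d$ times, we can apply Lemma 2.

Letting $N\to\infty$ gives (10) without its last term, with $\mathcal E=\sigma^{2x}$ and $\varepsilon=a/\log(1/\sigma)+c\sigma^{2x}$. Letting $\sigma\to0$ and then $\delta\to0$, we obtain $h_d\le a(1-x)$. Thus the upper limit is at most $\max(0,1-h_d/a)$. ∎

For jointly Gaussian processes the best estimate is linear, so the theorem then covers nonlinear estimates as well.

## VII. Examples

### A. Example 1: the counterexample of [1]

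In [1, Section V-A], $p=2$, $m=1$ and $F(z)=(26z-27)/(4z-14)$. The range of $\Phi$ is spanned by
$$W(z)=\begin{bmatrix}4-14z^{-1}\\26-27z^{-1}\end{bmatrix}.$$
This matrix has a constant left inverse and is therefore a Wold factor. By Theorem 1 we may use it to compute $h_0$. With $A=0$ and $B=1$ we find $\Gamma_1=7/2$ and $\Gamma_2=27/26$. Theorem 4 gives
$$h_0=\log(27/26).$$
Hence no causal model of rate $1$ exists, even with a time-varying selection. At rate $1+\varepsilon$ the best gain is $(27/26)^{(1+o(1))/\varepsilon}$.

No fixed delay removes this obstruction for all processes. Replace $z$ by $z^{d+1}$ in $W$, which interleaves $d+1$ uncorrelated copies of the process. Rows of $T$ belonging to different copies have disjoint supports. A set is therefore a $d$-basis exactly when it is a union of $0$-bases of the copies, and $\mathcal I$ is additive over them. Thus $h_d=\log(27/26)$ for the new process.

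### B. Example 2: switching lowers the constant

Let
$$W(z)=\begin{bmatrix}1+2z^{-1}-2z^{-2}\\1-2z^{-1}-2z^{-2}\end{bmatrix},\qquad
\Gamma_1=\begin{bmatrix}-2&2\\1&0\end{bmatrix},\quad\Gamma_2=\begin{bmatrix}2&2\\1&0\end{bmatrix}.$$
The entries of $W$ are coprime polynomials in $z^{-1}$, so $W$ is a Wold factor. Both fixed choices give $\mu(\Gamma_i)=\log(1+\sqrt3)$. However, $\Gamma_2\Gamma_1$ has the eigenvalues $\pm2i$, so $h_0\le\log2$. Since $|\det\Gamma_i|=2$, Theorem 4 shows that $h_0=\log2$. The infimum is attained by alternating between the two components.

### C. Example 3: every proper periodic selection fails

For $l=1,2$ put $a_{l,n}=\exp(-l\,n\,4^{-n})$ and
$$B_l(z)=\prod_{n\ge1}\frac{a_{l,n}-z^{-n}}{1-a_{l,n}z^{-n}},\qquad W=\begin{bmatrix}B_1\\B_2\end{bmatrix}.$$
The $n$th factor of $B_l$ has $n$ equally spaced zeros on the circle $|z|=\exp(l\,4^{-n})$. Since $\sum n4^{-n}=4/9<\infty$, both products are Blaschke products. They have no common zero. By Beurling's theorem, $W$ is the Wold factor of a rank-one process with a bounded spectral density.

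Suppose that a model with finite delay $d$ has a selection of period $n$ which omits a sample of $\zeta_1$. After a translation, it omits $(s,1)$ for all multiples $s$ of $n$. Row $(0,1)$ of (2) gives
$$f_1(z)B_1(z)+f_2(z)B_2(z)=0,\qquad f_1(z)=1-\sum_{s\le d,\ (s,1)\in\Lambda}F_{(0,1),(s,1)}\,z^s,$$
with $f_1,f_2\in z^dH^2$. The identity extends to $1<|z|<\infty$. Hence $f_1$ vanishes at the $n$ zeros of the $n$th factor of $B_2$.

Averaging over these zeros removes every power $z^s$ for which $n$ does not divide $s$. The average of $f_1$ is therefore $1$, a contradiction. The same argument applies to $\zeta_2$.

Thus a periodic selection must contain every sample, whatever the finite delay and gain, and so has rate $2$. On the other hand, the basis $S=\{(1,1)\}$ gives $h_0\le-\log B_1(\infty)=4/9$. By Theorem 1, aperiodic selections give causal models of rate at most $1+\varepsilon$ and gain at most $\exp\{(4/9+o(1))/\varepsilon\}$.

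## VIII. Conclusion

Every purely nondeterministic process of rank $m$ can be reconstructed causally and stably from its own samples at any average rate above $m$. For each fixed finite delay, the first-order trade-off between rate and gain is given by the single number $h_d$. When $h_d=0$, our results give a gain of at most $e^{o(1/\varepsilon)}$ but do not determine its exact growth. The constant is an infimum over all window lengths, and we have not given a finite algorithm for evaluating it in general.

## Appendix

### A. From windows to the whole time axis

**Lemma 3.** *Let $0\le d\le\infty$, where $d=\infty$ means that the delay is unrestricted. Suppose that, along a sequence $N\to\infty$, there are $\Lambda^N\subset\Omega_N$ and $F^N$ satisfying (8), with $\limsup|\Lambda^N|/N\le R$. Then there is a model with delay $d$, gain at most $\gamma$ and rate at most $R$.*

*Proof.* The selections form a compact metrizable space in the product topology. Let $P_N$ be the uniform distribution on the $N$ translates of $\Lambda^N$ which move one of the times $1,\dots,N$ to $0$. Along a subsequence, $P_N$ converges weakly to a probability measure $P$. The measure $P_N$ and its shift differ by at most $2/N$ in total variation, so $P$ is shift invariant.

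Under $P$, the expected number of positions selected at time $0$ is at most $R$. By Birkhoff's ergodic theorem, some $\Lambda$ in the support of $P$ has $\rho(\Lambda)\le R$.

Every cylinder neighborhood of $\Lambda$ has positive $P$-measure. Along the subsequence, it therefore contains a fraction of the translates which is bounded away from zero. Hence $\Lambda$ is a limit of translates whose windows have endpoints tending to $-\infty$ and $+\infty$.

Translate the matrices $F^N$ accordingly and extend them by zeros. A subsequence converges in the weak operator topology to an operator $F$ with $\|F\|\le\gamma$. Its entry $F_{\alpha\beta}$ vanishes unless $\alpha\notin\Lambda$, $\beta\in\Lambda$ and $t_\beta\le t_\alpha+d$.

Fix $\alpha\notin\Lambda$ and a column $f\in\ell^2$ of $\mathbf W$. Eventually the translated window contains $t_\alpha$ and the time of this column, and $\alpha$ is omitted. Then (8) gives $f_\alpha=(F^Nf)_\alpha$ for the translated matrix. In the limit $f_\alpha=(Ff)_\alpha$, which is (2). ∎

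### B. A lemma on the left kernel

**Lemma 4.** *Let $a\in H^\infty$ be a row such that $aW=O(z^{-d-1})$ at infinity. Then there is a row $q\in H^\infty$ with $q=O(z^{-d-1})$ and $qW=aW$.*

*Proof.* Let $\phi$ be the scalar outer function with $\phi(\infty)>0$ and modulus $(1+\|W\|)^{-1}$ on the unit circle. Then $V=\phi W\in H^\infty$. Order the rows of $V$ so that its upper $m\times m$ block $V_u$ is nonsingular at infinity, and call the lower block $V_y$. The matrix
$$\Theta=\bigl[-V_y\operatorname{adj}V_u\quad(\det V_u)I\bigr]$$
belongs to $H^\infty$ and satisfies $\Theta W=0$. Since $\Theta(\infty)$ has rank $p-m$, its rows span the left kernel of $D$.

Suppose that $a=a_lz^{-l}+O(z^{-l-1})$ with $l\le d$. Then $a_lD=0$, so $a_l=v\Theta(\infty)$ for some row $v$. Replacing $a$ by $a-z^{-l}v\Theta$ leaves $aW$ unchanged and removes the term in $z^{-l}$. Doing this for $l=0,\dots,d$ produces $q$. ∎

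### C. Proof of Lemma 2

Write $e=\xi-\hat\xi$ and $\tilde\eta=\xi+\sigma\omega$, with $\hat\xi(t)=e(t)=0$ for $t\le0$. For random variables and vectors, $\|\cdot\|$ is the mean-square norm. Let $c_0>0$ be the least nonzero distance from a row of $T^{(d+1)}$ to the span of a set, possibly empty, of rows of $T^{(d+1)}$. The constants $c$ and $c_\delta$ may increase from line to line.

*Step 1: extracting a $d$-basis.* Call $t$ good if all components of $\xi(t)$ belong to the span of $w(1),\dots,w(t-1)$ and the $\xi_\beta$ with $\beta\in\Lambda$ and $t\le t_\beta\le t+d$. The components of $\hat\xi(t)$ belong to the orthogonal sum of this span and the span of $\omega$. Projecting out $w(1),\dots,w(t-1)$ reduces the distances involved to distances between rows of $T^{(d+1)}$ and spans of such rows. Hence $\|e(t)\|\ge c_0$ if $t$ is not good.

There are therefore at most $N\mathcal E/c_0^2$ times which are not good. Add all positions at these times to $\Lambda$, and call the result $\bar\Lambda$. Now every time is good. Since $D$ has rank $m$, induction on $t$ gives
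$$w(1),\dots,w(t)\in\operatorname{span}\{\xi_\beta:\beta\in\bar\Lambda,\ t_\beta\le t+d\},\qquad 1\le t\le N, \tag{13}$$
componentwise.

Order $\bar\Lambda$ by time and then by component. Let $\nu_\alpha$ be the part of $\xi_\alpha$ orthogonal to its predecessors in $\bar\Lambda$. Put
$$S=\{\alpha\in\bar\Lambda:\nu_\alpha\ne0\},\qquad E=\bar\Lambda\setminus S.$$
Every initial segment of $\bar\Lambda$ has the same span as its intersection with $S$. By (13), $S$ is a $d$-basis of length $N$, and
$$\prod_{\alpha\in S}\|\nu_\alpha\|=|\det T_S|,\qquad0\le|E|\le(R-m+pc_0^{-2}\mathcal E)N. \tag{14}$$
In particular, $0\le|E|\le\varepsilon N$ as soon as $c\ge pc_0^{-2}$.

*Step 2: local relations.* Let $\alpha\in\bar\Lambda$ and $t=t_\alpha$. By (13), the span of the predecessors of $\alpha$ is generated by $w(1),\dots,w(t-d-1)$ and the predecessors $\beta$ with $t_\beta\ge t-d$. Summing over the latter, we can write
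$$\xi_\alpha-\sum_\beta k_\beta\xi_\beta=\nu_\alpha+\chi_\alpha,$$
where $\chi_\alpha$ is a linear function of $w(1),\dots,w(t-d-1)$.

The coefficients $k_\beta$ solve a least squares problem among rows of $T^{(d+1)}$. There are only finitely many such problems, and we fix one solution for each. The left side is then $a(z)\xi(t)$, where $a$ belongs to a fixed finite list of polynomial rows in $z^{-1}$. Moreover, $\|\nu_\alpha\|\ge c_0$ for $\alpha\in S$.

We now assign to $\alpha$ a filter $q(z)=\sum_{j>d}q_jz^{-j}$. If $t\le d$, then $\chi_\alpha=0$ and we take $q=0$. If $t>d$, expand $aW=\sum_{j\ge0}b_jz^{-j}$, so that
$$\nu_\alpha=\sum_{j=0}^db_jw(t-j),\qquad\chi_\alpha=\sum_{d<j<t}b_jw(t-j).$$

For $\alpha\in E$ we have $b_0=\dots=b_d=0$. Lemma 4 gives $q\in H^\infty$ with
$$\chi_\alpha=q(z)\xi(t).$$

For $\alpha\in S$, the variable $\sum_{j>d}b_jw(t-j)$ belongs to $\mathbf H^-_{t-d-1}(\zeta)$. It is therefore within $\delta$ of $q(z)\zeta(t)$ for some filter $q$ with finitely many terms. Projecting onto the span of $w(s)$, $s\ge1$, gives
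$$\|\chi_\alpha-q(z)\xi(t)\|\le\delta.$$

In the first case $q$ depends only on $a$, and in the second only on $a$ and $\delta$. Put $r_\alpha=\|q(z)e(t_\alpha)\|$. For each fixed $q$,
$$\sum_{t=1}^N\|q(z)e(t)\|^2\le\|q\|_\infty^2N\mathcal E.$$
The lists of filters are finite, and there are at most $p$ positions at each time. Consequently
$$\sum_{\alpha\in E}r_\alpha^2\le cN\mathcal E,\qquad\sum_{\alpha\in S}r_\alpha^2\le c_\delta N\mathcal E. \tag{15}$$

*Step 3: predicting the noisy samples.* Let $s_\alpha^2$ be the error variance of the best linear predictor of $\tilde\eta_\alpha$ from its noisy predecessors in $\bar\Lambda$. One admissible predictor is
$$\sum_\beta k_\beta\tilde\eta_\beta+q(z)\hat\xi(t),$$
because $\hat\xi(t-j)$ with $j>d$ uses only samples taken before time $t$. Its error is
$$\nu_\alpha+\sigma a(z)\omega(t)+\bigl(\chi_\alpha-q(z)\xi(t)\bigr)+q(z)e(t).$$

For $\alpha\in S$ this gives $s_\alpha\le\|\nu_\alpha\|+c\sigma+\delta+r_\alpha$, and so
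$$\log\frac{s_\alpha}{\|\nu_\alpha\|}\le\frac{c\sigma+\delta+r_\alpha}{c_0}.$$
By (14), (15) and the Cauchy–Schwarz inequality,
$$\sum_{\alpha\in S}\log s_\alpha^2\le\log\det(T_ST_S')+N\bigl[c\delta+c_\delta(\sigma+\sqrt{\mathcal E})\bigr]. \tag{16}$$

For $\alpha\in E$ we have $s_\alpha^2\le c\sigma^2+2r_\alpha^2$. By (15) and the concavity of the logarithm,
$$\sum_{\alpha\in E}\log\frac{s_\alpha^2}{\sigma^2}\le|E|\log\Bigl(c+\frac{cN\mathcal E}{|E|\sigma^2}\Bigr)\le N\varepsilon\log\Bigl(c+\frac{c\,\mathcal E}{\varepsilon\sigma^2}\Bigr). \tag{17}$$
The last step uses that $x\mapsto x\log(c+b/x)$ is nondecreasing for $c\ge1$ and $b\ge0$.

*Step 4: comparing determinants.* The product of all $s_\alpha^2$ is the determinant of the covariance matrix $T_{\bar\Lambda}T_{\bar\Lambda}'+\sigma^2I$. In this matrix, the Schur complement of the block belonging to $S$ is at least $\sigma^2I$. Hence
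$$\sum_{\alpha\in\bar\Lambda}\log s_\alpha^2\ge|E|\log\sigma^2+\log\det(T_ST_S'+\sigma^2I). \tag{18}$$
By (3), (4), (5) and the inequality $\log\det(I+X)\le\operatorname{tr}X$ for $X\succeq0$,
$$\log\det(T_ST_S')+2Nh_d\le\log\det\Sigma_S\le\log\det(T_ST_S'+\sigma^2I)+\frac{\pi_N}{\sigma^2}. \tag{19}$$
Combine (16)–(19) and divide by $N$. Since $c$ does not depend on $\delta$, we may replace $\delta$ by $\delta/c$. This gives (10). ∎

### D. Proof of Theorem 5

By the Smith form, the range of a rational $\Phi$ is spanned by a $p\times m$ polynomial matrix in $z^{-1}$ which has a polynomial left inverse. Such a matrix is a Wold factor. The models and $h_d$ depend only on the range, so we may assume that $W$ is of this kind. Let $k$ bound the degrees of $W$ and of its left inverse. Take $(\Lambda,F)$ as in Lemma 1, with $N>2k$.

Let $f=W(z)x$, where $x$ is any finitely supported sequence. Let $x^+$ equal $x$ at times $t>k$ and zero elsewhere, and put $f^+=W(z)x^+$. The restriction of $f^+$ to $\Omega_N$ is in the range of $T$, so its omitted entries are obtained from its selected entries by $F$.

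We have $f^+(t)=f(t)$ for $t>2k$. For $t>k$, the left inverse expresses $x(t)$ through $f(1),\dots,f(t)$. Thus $f^+=Gf$ on $\Omega_N$, where $G=\operatorname{diag}(G_0,I)$. The block $G_0$ acts on the first $2k$ times and does not depend on $N$, $\gamma$ or $x$.

Add all positions with $1\le t\le2k$ to $\Lambda$, and pad $F$ with zero columns. The rows of $FG$ reconstruct the remaining omitted entries of $f$ from selected entries in the window, with delay $d$. Repeat this block with period $N$. We obtain a periodic model of the required kind, with gain at most $\|G\|\gamma$ and rate at most $m+\bar\varepsilon+2kp/N$.

The period $N$ can be taken arbitrarily large, and $\log(\|G\|\gamma)/\log\gamma\to1$. The upper bound in (6) now follows as in the proof of Theorem 1. The lower bound holds for all models. ∎
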